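# Two Domains Suffice for Domain-Constrained Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalizing the information that a representation carries about the domain is a common route to domain generalization. In general it is unsound: shifts in different features can cancel, so a model can look stable while depending on features that move. We prove that decision trees cannot exploit such cancellation. Under any monotone shift, a tree with equal leaf distributions in two domains is counterfactually invariant, and only partitions into boxes can have this property. Our main result is a quantitative version for domains that share a Gaussian or strongly log-concave copula within each class. Every tree agrees with a tree that avoids the shifted features, except on an event whose probability is at most a constant times its domain penalty. The constant depends only on the shift size and a class overlap, and not on the dimension or the size of the tree. Consequently, two domains and finite penalty weights remove the shifted features exactly, which protects against arbitrary interventions on them. We determine the order of the weights required and obtain a finite-sample guarantee for the Constrained Random Forest.

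## 1 INTRODUCTION

A classifier trained on a few domains is often deployed in a domain that resembles none of them. A popular remedy is to learn a representation whose distribution is the same in every training domain, either marginally [Ganin and Lempitsky, 2015] or within each class [Wu et al., 2025]. The hope is that such a representation does not depend on whatever changes between domains.

The known theory gives this hope limited support. Aligned representations can reverse the labels [Zhao et al., 2019]. Counterfactual invariance implies observable independences [Veitch et al., 2021], but the converse fails [Fawkes and Evans, 2023]. Under mean shifts, linear methods are protected only along the span of the observed shifts [Rothenhäusler et al., 2021, Chen and Bühlmann, 2021], and invariant risk minimization can need as many domains as there are spurious dimensions [Rosenfeld et al., 2021]. For linear representations, fewer domains suffice when covariances change [Chen et al., 2022, Wang et al., 2022]. Nonparametric guarantees from few domains are available for methods that search explicitly over feature subsets, under an identifiability condition on those subsets [Gu et al., 2025].

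Lingjærde et al. [2026] instead use the leaves of a tree as the representation. Their Constrained Random Forest (CRF) combines the invariance constraint of Peters et al. [2016] with a domain stability constraint. In their simulations it generalizes from two domains once both penalties are large. They leave the choice of penalties open, and their theory concerns feature subsets rather than the learned tree. For a related method, Liao et al. [2024] show that stable splits satisfy the imposed constraint. Generalization requires the converse, for partitions with arbitrarily many adaptively chosen splits.

In this paper, we prove that converse. First, we show that equal leaf distributions imply counterfactual invariance under every monotone shift, and that this fails for any finite representation whose cells are not boxes. Second, we prove a rigidity theorem: a tree with a small penalty is close to a tree with no strongly shifted split. Third, we deduce that finite penalty weights remove shifted features exactly, in the population and in finite samples. Finally, we show that for shifts of size $\kappa\le1$, weights of order $\kappa^{-2}$ are sufficient and, for each of the two penalties, necessary. To our knowledge, this is the first two-domain guarantee for distribution matching over a class of representations of unbounded complexity in which the constants do not involve the dimension or the model size.

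## 2 PROBLEM STATEMENT

Let $X\in\mathbb R^p$ be the features, let $Y$ take values in a finite set $\mathcal Y$ with probabilities $\pi_y>0$, and let $Z\in\{1,2\}$ be the training domain. We assume that $Z$ is uniform and independent of $Y$. This independence is necessary for the invariance and stability constraints to hold together. We write $P$ for the pooled law and $P_{z,y}$ for the law of $X$ given $Z=z$ and $Y=y$. Entropies and $\log$ are in base 2, and $\Phi$ is the standard normal distribution function.

### 2.1 THE DOMAIN-CONSTRAINED OBJECTIVE

A *split* $(j,s)$ separates $\{x_j\le s\}$ from $\{x_j>s\}$. A tree $\mathcal T$ is a finite recursive partition by splits, with no empty nodes. We identify each node with its box and write $T=h_{\mathcal T}(X)$ for the leaf containing $X$. The objective of Lingjærde et al. [2026] is

$$\mathcal L(\mathcal T)=H(Y\mid T)+\lambda_1 I(Y;Z\mid T)+\lambda_2 I(Z;T).\tag{1}$$

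By the chain rule, the two penalties add up to

$$J(\mathcal T)=I(Z;T,Y)=I(Z;T\mid Y).$$

We also use the squared Hellinger distances between the leaf distributions,

$$\rho_y(\mathcal T)=1-\sum_{\text{leaves }L}\sqrt{P_{1,y}(L)P_{2,y}(L)},\qquad \rho(\mathcal T)=\sum_y\pi_y\rho_y(\mathcal T).$$

They satisfy $\rho(\mathcal T)\le J(\mathcal T)$; see Section A.1 in the Supplementary Material.

### 2.2 THE COUNTERFACTUAL VIEW

Let $X^{(1)}$ and $X^{(2)}$ be the features that one individual would have in the two domains. Only one of them is observed. The following is a split-wise form of the no-defiers condition of Imbens and Angrist [1994].

**Definition 1** (Monotone shift)**.** *The pair $(X^{(1)},X^{(2)})$ is a monotone shift if, for every split $(j,s)$, at least one of the events $\{X_j^{(1)}\le s<X_j^{(2)}\}$ and $\{X_j^{(2)}\le s<X_j^{(1)}\}$ has probability zero.*

This allows arbitrary dependence between the features. It covers shift interventions in linear structural causal models (SCMs), heterogeneous effects with one unknown sign per feature, and increasing recalibrations of individual features.

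**Theorem 1** (Stability implies counterfactual invariance)**.**

*(i) Let $\mathcal T$ have $M$ leaves. Under a monotone shift, let $\mathrm{TV}$ be the total variation distance between the laws of $h_{\mathcal T}(X^{(1)})$ and $h_{\mathcal T}(X^{(2)})$. Then*

$$\Pr\{h_{\mathcal T}(X^{(1)})\ne h_{\mathcal T}(X^{(2)})\}\le (M-1)\,\mathrm{TV},$$

*and the factor $M-1$ cannot be improved.*

*(ii) Let $h$ be a measurable map from $\mathbb R^p$ to a finite set. Suppose that, for every monotone shift, equality in law of $h(X^{(1)})$ and $h(X^{(2)})$ implies their almost sure equality. Then every level set of $h$ is a product of intervals.*

*Proof.* The leaves can be ordered so that individuals only move forward, as in the visibility ordering of Fuchs et al. [1980]. See Section A.2. □

A leaf that contains both versions of an individual also contains every point between them coordinate by coordinate. Suppose the shift is monotone within each class, and consider any test domain formed from such intermediate points. Its error rate then differs from the training error rate by at most $(M-1)\sqrt{2J(\mathcal T)}$. This covers all $2^p$ ways of mixing features from the two domains. The factor $M-1$ makes the bound weak for large trees, which motivates the next section.

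## 3 RIGIDITY OF DOMAIN-STABLE TREES

**Assumption 1** (Common copula)**.** *For each class $y$, there are increasing bijections $\tau_{j,z,y}:\mathbb R\to\mathbb R$ such that, for $z=1,2$, the vector $(\tau_{j,z,y}(X_j))_{j\le p}$ has under $P_{z,y}$ a density proportional to*

$$\exp\{-\tfrac12u^\top\Sigma_y^{-1}u-\chi_y(u)\}.$$

*Here $\Sigma_y$ is a positive definite correlation matrix and $\chi_y:\mathbb R^p\to\mathbb R$ is convex.*

With $\chi_y=0$, this is the nonparanormal model [Liu et al., 2009]. The domains then share a Gaussian copula, and their marginal distribution functions are arbitrary continuous, strictly increasing functions. The term $\chi_y$ accommodates, for example, conditioning on a logistic response. We place no bound on the condition number of $\Sigma_y$.

**Definition 2** (Unstable splits and overlap)**.** *The displacement of $(j,s)$ in class $y$ is $|\tau_{j,1,y}(s)-\tau_{j,2,y}(s)|$. Given $\kappa>0$, a split is unstable if its displacement is at least $\kappa$ in every class. For a nonempty box $C$ defined by splits that are not unstable, including $C=\mathbb R^p$, let*

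$$\nu_{C,y}=\tfrac12P_{1,y}(\cdot\mid C)+\tfrac12P_{2,y}(\cdot\mid C).$$

*The overlap is*

$$\omega=1-\sup\big|\nu_{C,y}(X_j\le s)-\nu_{C,y'}(X_j\le s)\big|,$$

*where the supremum is over all such $C$, all unstable $(j,s)$ and all $y,y'$, with $\sup\varnothing=0$.*

For Gaussian mean shifts, the displacement is the shift in marginal standard deviations. The overlap concerns one unstable split at a time. It stays positive even when many shifted features jointly predict $Y$ almost perfectly.

**Definition 3** (Contraction)**.** *A contraction $\mathcal T'$ of $\mathcal T$ is obtained by replacing each node that has an unstable split by one of its two subtrees. The deleted mass $\epsilon$ is the probability that $X$ lies in a leaf of $\mathcal T$ that was discarded.*

A contraction has no unstable split, and it is no larger and no deeper than $\mathcal T$. Outside an event of probability $\epsilon$, both trees send $X$ to the same leaf.

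**Theorem 2** (Rigidity)**.** *Let Assumption 1 hold, fix $\kappa>0$, and suppose $\omega>0$. Then every tree $\mathcal T$ has a contraction with*

$$\epsilon\le c\,\rho(\mathcal T)\le c\,\{I(Y;Z\mid T)+I(Z;T)\},\qquad c=\frac{6+32\kappa^{-2}}{\omega}.\tag{2}$$

*Proof.* We compare each leaf with its version halfway between the domains. By Prékopa's inequality, the halfway leaf has at least the geometric mean of the two training probabilities. The halfway leaves form a partition, so the surpluses add up to exactly $\rho_y(\mathcal T)$. We show that a leaf has a definite surplus whenever its unstable splits exclude a definite fraction of its mass. See Sections A.3 and A.4. □

Checking one split at a time does not give this bound. With correlated features, earlier unstable splits can make a later one look balanced across domains, and a tree may use arbitrarily many splits that each remove very little mass. Combining rectangular cells with Hellinger distance is an idea from communication complexity [Bar-Yossef et al., 2004], where it relies on a product structure. Here, convexity takes the place of independence.

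**Remark 1 - Shifts in Every Feature** Theorem 2 assumes nothing about the displacements of the remaining splits, so every feature may be shifted. Any tree whose objective is at most that of the one-leaf tree has $\epsilon\le cH(Y)/\min(\lambda_1,\lambda_2)$, at every level $\kappa$ with positive overlap.

**Remark 2 - The Copula** Some restriction on the copula is needed. Take a single class, $U$ uniform on $[0,1)$, and

$$X^{(1)}_j=\Phi^{-1}\big((U-\tfrac{j-1}{p})\bmod 1\big),\qquad X^{(2)}_j=X^{(1)}_j-\kappa .$$

The marginals are Gaussian and the copula is common. Let the tree return the first $j<p$ with $x_j\le\Phi^{-1}(1/p)$, and return $p$ if there is none. In domain 1, every leaf has mass $1/p$. In domain 2, the first leaf has mass $b=\Phi(\Phi^{-1}(1/p)+\kappa)$ and the others have mass at most $1/p$. Thus $\rho\le b\to0$ as $p\to\infty$, while every contraction has $\epsilon\ge1-b$.

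## 4 GUARANTEES FOR CONSTRAINED TREE LEARNING

To obtain exact recovery, we now separate the shifted features from the others.

**Assumption 2** (Separated shifts)**.** *The features are partitioned into unknown sets $S$ and $A$. Splits on $S$ have zero displacement in every class, splits on $A$ are unstable at level $\kappa$, and $\omega>0$.*

It follows that $(X_S,Y)\perp Z$, so trees that split only on $S$ have zero penalty. Let $\mathcal Q$ be the set of all test laws that preserve the law of $(X_S,Y)$. Under these laws, $X_A$ may depend on $(X_S,Y)$ in any way.

### 4.1 POPULATION-LEVEL SETTING

**Theorem 3** (Exact penalty)**.** *Let Assumptions 1 and 2 hold, and put $\lambda=\min(\lambda_1,\lambda_2)$. Let $\mathcal T$ be any tree with a split on $A$, and let $\mathcal T'$ and $\epsilon$ be given by Theorem 2.*

*(i) We have $\mathcal L(\mathcal T')<\mathcal L(\mathcal T)$ unless $\epsilon\le e|\mathcal Y|\,2^{-\lambda/c}$.*

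*(ii) If $p(y\mid X_S)\ge\eta>0$ almost surely for every $y$, and $\lambda>c\log(e/\eta)$, then $\mathcal L(\mathcal T')<\mathcal L(\mathcal T)$ always.*

*Proof.* Contraction saves at least $\lambda\epsilon/c$ in penalty. Section A.5 compares this with the increase in entropy. □

It matters here that (2) is linear in the penalty. A square-root bound would not give exact removal at any finite $\lambda$.

**Corollary 1** (Minimax optimality)**.** *Under the conditions of Theorem 3(ii), let $\mathcal T_M$ minimize (1) among trees with at most $M$ leaves. Then $\mathcal T_M$ splits only on $S$, and its predictor $p(Y\mid T)$ has the same log-loss under every $Q\in\mathcal Q$. As $M\to\infty$ with the weights fixed, this loss converges to $H(Y\mid X_S)$, the smallest worst-case log-loss over $\mathcal Q$ of any predictor.*

*Proof.* See Section A.5. □

Suppose the optimal domain-invariant set $S^*$ of Lingjærde et al. [2026] is contained in $S$. Their sufficiency condition then gives $p(Y\mid X_S)=p(Y\mid X_{S^*})$, so the constrained trees attain the loss of their target predictor in the limit.

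### 4.2 SAMPLE-LEVEL SETTING

Given $n$ independent observations from $P$, let $\hat{\mathcal L}$ be (1) evaluated at the empirical distribution. Up to an additive constant, this is the CRF criterion. We take $\lambda_1=\lambda_2=\lambda$ and omit the optional relaxed final split of the CRF. A tree is *admissible* for a sample if it has at most $M$ leaves, depth at most $D$, and at least $m$ observations in each leaf.

**Theorem 4** (Finite-sample invariance)**.** *Let Assumptions 1 and 2 hold, let $\zeta\in(0,1)$, and draw $B\ge1$ bootstrap resamples of size $n$. There is an absolute constant $C_0$ for which the following holds. If*

$$\lambda>16c\log\frac{e|\mathcal Y|n}{m},\qquad m\ge C_0\,c\,|\mathcal Y|\,M\Big\{D\ln(6np)+\ln\frac{|\mathcal Y|B}{\zeta}\Big\},$$

*then with probability at least $1-\zeta$, on the sample and on every resample, each admissible tree with a split on $A$ has a contraction with strictly smaller $\hat{\mathcal L}$.*

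*On this event, minimizers of $\hat{\mathcal L}$ over admissible trees split only on $S$. So do admissible trees grown by splits that decrease $\hat{\mathcal L}$. In particular, the forest's predictions do not depend on $X_A$.*

*Proof.* See Section A.6. □

No lower bound on the class probabilities is needed, and $p$ enters only through its logarithm. There is also no upper limit on $\lambda$. This agrees with the insensitivity to large weights reported by Lingjærde et al. [2026]. Our constants are conservative and do not certify their default value of 10.

## 5 EXAMPLES

### 5.1 LINEAR GAUSSIAN MODELS

Let $X_S$ be nondegenerate Gaussian, and let $Y$ follow a multinomial logistic model in $X_S$, both independently of $Z$. Let

$$X_A=\Gamma X_S+a_{Y,Z}+N,$$

where $N$ is independent, nondegenerate Gaussian noise with arbitrary correlations. If $a_{y,1}$ and $a_{y,2}$ differ in every coordinate for every $y$, then Assumptions 1 and 2 hold (Section A.7). This includes model (c) of Lingjærde et al. [2026]. A single observed shift direction therefore protects the forest against interventions in all $|A|$ directions.

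### 5.2 NECESSITY OF BOTH PENALTIES

Let $Y$ be uniform on $\{-1,1\}$, let $N$ be standard Gaussian, and let $0<\kappa\le1$. Consider

$$\text{(a)}\quad X=Y(1,1)+(-1)^Z\tfrac\kappa2(1,-1)+N,\qquad\qquad\text{(b)}\quad X=Y\big(1+(-1)^Z\tfrac\kappa2\big)+N .$$

Both models satisfy Assumptions 1 and 2 with $S=\varnothing$, $\eta=1/2$ and $\omega\ge2\Phi(-3/2)>1/8$. By Theorem 3, the one-leaf tree is the unique optimum when both weights exceed $750\kappa^{-2}$.

**Proposition 1** (Sharpness)**.** *The one-leaf tree is not optimal in model (a) if $\lambda_2\le\kappa^{-2}$, whatever $\lambda_1$ is. It is not optimal in model (b) if $\lambda_1\le\kappa^{-2}$, whatever $\lambda_2$ is.*

*Moreover, in model (a), the representation $\operatorname{sign}(x_1+x_2)$ has a smaller objective than the one-leaf tree for all weights. Its error exceeds $0.9$ under some $Q\in\mathcal Q$.*

*Proof.* See Section A.8. □

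Thus the guarantee needs both penalties and the tree structure. It also needs overlap. For $X=aY+(-1)^Z\kappa/2+N$, the objective of the split at zero tends to zero as $a\to\infty$.

## 6 CONCLUSION

We have shown that a tree cannot hide its dependence on shifted features from the two domain penalties. This yields exact protection against arbitrary interventions on those features from two domains, and it determines the order of the penalty weights in terms of the shift size.

The results have limits. They use the observed coordinates and do not cover an unknown mixing of stable and shifted features. Under Assumption 2, the set $S$ could also be found by separate marginal tests; our contribution is that the objective itself, which sees only leaf counts, cannot be misled by any tree. Finally, we do not treat domains that change the law of $Y$ through its causes. The two constraints then conflict, and it remains open whether a tree objective of this kind recovers the optimal domain-invariant set.

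---

# Supplementary Material

## A PROOFS AND DERIVATIONS

### A.1 STANDARD RESULTS

We use the following published facts.

**(F1)** Marginals of log-concave functions are log-concave [Prékopa, 1973].

**(F2)** Suppose a probability density is an $\mathcal N(0,\Sigma)$ density times a log-concave function. Then $\operatorname{Var}F\le E[\nabla F^\top\Sigma\nabla F]$ for every Lipschitz $F$ [Brascamp and Lieb, 1976].

**(F3)** Consider a probability density proportional to $e^{-\Psi}$ on $\mathbb R^p$, with $\Psi$ smooth and convex, and put $\mathcal Gu=\Delta u-\nabla\Psi\cdot\nabla u$. For $u\in C_c^\infty$ and smooth $g$,

$$E[g\,\mathcal Gu]=-E[\nabla g\cdot\nabla u],\qquad E[(\mathcal Gu)^2]=E\big[\|\nabla^2u\|_{\rm HS}^2+\nabla u^\top\nabla^2\Psi\,\nabla u\big].$$

The functions $\mathcal Gu$ are dense in the mean-zero subspace of $L^2$ [Cordero-Erausquin et al., 2004].

**(F4)** The binary entropy satisfies $4q(1-q)\le H_b(q)\le2\sqrt{q(1-q)}$ [Topsøe, 2001].

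**(F5)** Suppose a class of events has at most $\Pi$ traces on any $2n$ points. For $n$ independent observations, with probability at least $1-\zeta$, every event $E$ in the class satisfies

$$\big|\hat P(E)^{1/2}-P(E)^{1/2}\big|\le2\sqrt{\ln(8\Pi/\zeta)/n}.$$

This follows from the two relative deviation bounds in Boucheron et al. [2005, Theorem 5.1].

To verify that $\rho\le J$, write $p_z=P(T=L,Y=y,Z=z)=\frac12\pi_yP_{z,y}(L)$. By (F4),

$$J=\sum_{L,y}(p_1+p_2)\Big\{1-H_b\Big(\frac{p_1}{p_1+p_2}\Big)\Big\}\ge\sum_{L,y}(\sqrt{p_1}-\sqrt{p_2})^2=\rho.\tag{3}$$

### A.2 PROOF FOR THEOREM 1

**Trees.** At each split, order the two children so that crossing the threshold from the second side to the first has probability zero. Number the leaves $1,\dots,M$ in the resulting depth-first order, and let $R(x)$ be the number of the leaf containing $x$.

If $X^{(1)}$ and $X^{(2)}$ reach different leaves, they separate at some split. Almost surely, $X^{(1)}$ then enters the first child and $X^{(2)}$ the second. Hence $R(X^{(2)})-R(X^{(1)})$ is at least the indicator that the leaves differ. Its expectation is at most $(M-1)\mathrm{TV}$, because $1\le R\le M$.

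Equality holds when $X^{(1)}$ is uniform on $\{1,\dots,M-1\}$, $X^{(2)}=X^{(1)}+1$, and each of $1,\dots,M$ has its own leaf.

**Converse.** Suppose that $h(x)=h(x')$, that $x''$ lies between $x$ and $x'$ in each coordinate, and that $h(x'')\ne h(x)$. Let $(X^{(1)},X^{(2)})$ equal $(x,x'')$ or $(x'',x')$, each with probability $1/2$. Each coordinate moves in one direction only, so the shift is monotone. The two laws of $h$ coincide, yet its value always changes, which is a contradiction.

Each level set therefore contains all points lying coordinate-wise between any two of its points. Its projections are thus intervals. Exchanging one coordinate at a time shows that it equals their product. □

### A.3 POLYHEDRA WITH MOVING FACETS

**Lemma 1.** *Let $\mu$ be a probability measure with density proportional to $e^{-\phi}$, where $\phi:\mathbb R^p\to\mathbb R$ and $\phi(x)-|x|^2/2$ is convex. For finitely many unit vectors $\theta_i$, $i\in I$, and $r\in[0,1]$, let*

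$$K(r)=\{x:\theta_i\cdot x\le b_i+rv_i\ \text{ for all } i\in I\}.$$

*Suppose that $\mu(K(0))$ and $\mu(K(1))$ are positive. Let $I_1\subseteq I$ satisfy $|v_i|\ge\kappa$ for all $i\in I_1$. Define $C(r)$ by omitting the constraints in $I_1$, and put $\beta(r)=\mu(K(r))/\mu(C(r))$. Then*

$$d:=\ln\frac{\mu(K(1/2))}{\sqrt{\mu(K(0))\mu(K(1))}}\ \ge\ \frac{1-\frac12\{\beta(0)+\beta(1)\}}{2+16\kappa^{-2}}.$$

The second-variation step below is the local approach to Prékopa's inequality of Ball et al. [2003] and Cordero-Erausquin and Klartag [2012]. What we add is the lower bound in terms of $\beta$.

*Proof.* **Smoothing.** Every $K(r)$ has positive measure, since it contains $(1-r)K(0)+rK(1)$.

We may assume that $\phi$ is smooth. Indeed, convolution with a symmetric mollifier preserves the convexity condition and gives functions that are at least $\phi$ and converge to it pointwise. The corresponding measures converge in total variation.

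For $k\ge1$, define

$$w_i=\exp\{k(\theta_i\cdot x-b_i-rv_i)\},\qquad w=\sum_{i\in I_1}w_i,\qquad w^\circ=\sum_{i\in I\setminus I_1}w_i,$$

$$\Psi=\phi+w^\circ+w,\qquad \psi_k(r)=\ln\int e^{-w^\circ-w}\,d\mu.$$

Fix $r$. Let $E$ and $E^\circ$ denote expectations under the densities proportional to $e^{-\Psi}$ and $e^{-\phi-w^\circ}$, respectively. Put

$$\beta_k=E^\circ[e^{-w}],\qquad\delta_k=E[1-e^{-w}].$$

Then $E^\circ[ge^{-w}]=\beta_kE[g]$ for all $g\ge0$.

**Second variation.** The functions $t^ae^{-t}$, $a\ge0$, are bounded on $[0,\infty)$, so we may differentiate under the integral:

$$-\psi_k''=E[\partial_r^2\Psi]-\operatorname{Var}(\partial_r\Psi).$$

Let $g=\partial_r\Psi-E[\partial_r\Psi]$ and $\gamma>0$. By (F3), choose $u\in C_c^\infty$ with $E[(g-\mathcal Gu)^2]\le\gamma$, and set $V=\nabla u$. Expanding the square and applying (F3) gives

$$E[g^2]\le\gamma-2E[V\cdot\nabla\partial_r\Psi]-E\big[\|\nabla V\|_{\rm HS}^2+V^\top\nabla^2\Psi\,V\big].$$

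The derivatives of $\Psi$ are

$$\partial_r^2\Psi=k^2\sum_iw_iv_i^2,\qquad \nabla\partial_r\Psi=-k^2\sum_iw_iv_i\theta_i,\qquad\nabla^2\Psi=\nabla^2\phi+k^2\sum_iw_i\theta_i\theta_i^\top .$$

Completing squares and using $V^\top\nabla^2\phi\,V\ge|V|^2$, we obtain

$$-\psi_k''+\gamma\ge E\Big[\|\nabla V\|_{\rm HS}^2+|V|^2+k^2\sum_{i\in I}w_i(\theta_i\cdot V-v_i)^2\Big].\tag{4}$$

**Lower bound.** Let $f=(1-|V|/\kappa)_+$, which is Lipschitz with values in $[0,1]$. Almost everywhere,

$$\|\nabla V\|_{\rm HS}\ge\kappa|\nabla f|,\qquad |V|\ge\kappa(1-f),\qquad |\theta_i\cdot V-v_i|\ge\kappa f\quad(i\in I_1).$$

Hence (4) gives

$$-\psi_k''+\gamma\ge\kappa^2E\big[(1-f)^2+|\nabla f|^2+k^2wf^2\big].\tag{5}$$

Since $|\nabla w|\le kw$, the function $F=fe^{-w}$ is Lipschitz. The Cauchy–Schwarz inequality and $(1+w)e^{-w}\le1$ yield

$$|\nabla F|^2\le e^{-2w}(|\nabla f|+kwf)^2\le e^{-w}\big(|\nabla f|^2+k^2wf^2\big).$$

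Apply (F2) to $F$ under $E^\circ$, with $\Sigma$ the identity, and divide by $\beta_k$:

$$E\big[|\nabla f|^2+k^2wf^2\big]\ge E[f^2e^{-w}]-\beta_k(E f)^2\ge(1-\beta_k)E[f^2]-\delta_k .$$

We substitute this in (5), use $(1-f)^2+f^2\ge1/2$, and let $\gamma\to0$. This gives

$$-\psi_k''(r)\ge\kappa^2\big\{\tfrac12(1-\beta_k(r))-\delta_k(r)\big\}.\tag{6}$$

**Integration.** Let $\Lambda(r)=4\min(r,1-r)$, a symmetric probability density on $[0,1]$. Integration by parts gives

$$\psi_k(\tfrac12)-\tfrac12\{\psi_k(0)+\psi_k(1)\}=-\tfrac18\int_0^1\Lambda\,\psi_k''\,dr .$$

Fix $r$ and let $k\to\infty$. Almost everywhere, $e^{-w^\circ}$ tends to the indicator of $C(r)$, and both $e^{-w^\circ-w}$ and $e^{-w^\circ-2w}$ tend to that of $K(r)$. Thus $\psi_k(r)\to\ln\mu(K(r))$, $\beta_k(r)\to\beta(r)$ and $\delta_k(r)\to0$. By (6) and bounded convergence,

$$16\kappa^{-2}d\ge1-\int_0^1\Lambda\beta\,dr.\tag{7}$$

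**Endpoints.** By (F1), both $\ln\mu(K(r))$ and $\ln\mu(C(r))$ are concave. The first exceeds its chord by $d\ge0$ at the midpoint, and hence by at most $2d$ anywhere. The second lies above its chord. Therefore

$$e^{-2d}\beta(r)\le\beta(0)^{1-r}\beta(1)^r\le(1-r)\beta(0)+r\beta(1).$$

Since $\beta\le1$, we also have $\beta\le e^{-2d}\beta+2d$. It follows that

$$\int_0^1\Lambda\beta\,dr\le\tfrac12\{\beta(0)+\beta(1)\}+2d.$$

Combining this with (7) proves the lemma. □

### A.4 PROOF FOR THEOREM 2

For a node $t$, let $C_t\supseteq t$ be the box defined by those splits on its path that are not unstable. Put

$$\beta_y(t)=\nu_{C_t,y}(t),\qquad \bar P_y=\tfrac12(P_{1,y}+P_{2,y}).$$

Under Assumption 1, every node has positive probability under each $P_{z,y}$.

**Summing over leaves.** We first show that, for every tree and every class,

$$\sum_L\bar P_y(L)\{1-\beta_y(L)\}\le(3+16\kappa^{-2})\,\rho_y(\mathcal T).\tag{8}$$

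Fix $y$, and multiply the transformed vector in Assumption 1 by $\Sigma_y^{-1/2}$. The resulting law $\mu$ satisfies the hypothesis of Lemma 1. The $j$th transformed feature is now $\theta_j\cdot x$, where $\theta_j$ is the $j$th column of $\Sigma_y^{1/2}$. This is a unit vector because $\Sigma_y$ has unit diagonal.

For $r\in[0,1]$, replace each split $(j,s)$ of the tree by the test

$$\theta_j\cdot x\le(1-r)\tau_{j,1,y}(s)+r\tau_{j,2,y}(s).$$

The resulting leaves $L(r)$ partition $\mathbb R^p$, with $\mu(L(0))=P_{1,y}(L)$ and $\mu(L(1))=P_{2,y}(L)$. Up to a null boundary, each leaf has the form in Lemma 1. Take $I_1$ to be the unstable splits on its path. The quantity $d_L$ of the lemma then satisfies

$$1-\beta_y(L)\le(2+16\kappa^{-2})\,d_L.$$

Let $G_L=\sqrt{P_{1,y}(L)P_{2,y}(L)}$. Since $\sum_L\mu(L(1/2))=1$,

$$\rho_y(\mathcal T)=\sum_LG_L(e^{d_L}-1)\ge\sum_LG_Ld_L .$$

Hence $\sum_LG_L\{1-\beta_y(L)\}\le(2+16\kappa^{-2})\rho_y(\mathcal T)$. The differences $\bar P_y(L)-G_L$ are nonnegative and sum to $\rho_y(\mathcal T)$, so (8) follows.

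**Good nodes.** Call a node *$y$-good* if $\beta_y>1-\omega/2$ at that node and at all its ancestors. The root is $y$-good.

Prune $\mathcal T$ at the first node on each path that is not $y$-good. Pruning cannot increase $\rho_y$, by the Cauchy–Schwarz inequality. Applying (8) to the pruned tree gives

$$\bar P_y\{\text{the leaf of }\mathcal T\text{ containing }X\text{ is not }y\text{-good}\}\le\frac2\omega(3+16\kappa^{-2})\rho_y(\mathcal T)=c\,\rho_y(\mathcal T).\tag{9}$$

**The contraction.** Consider a node $t$ with an unstable split $(j,s)$. Both children have the associated box $C_t$. Suppose the left child were $y$-good and the right child $y'$-good, possibly with $y=y'$. Then

$$\nu_{C_t,y}(X_j\le s)>1-\omega/2\qquad\text{and}\qquad\nu_{C_t,y'}(X_j\le s)<\omega/2,$$

which contradicts the definition of $\omega$.

Thus at most one child is good for some class. Keep that child, or either child if neither is good. Every $y$-good leaf survives this contraction. Averaging (9) with weights $\pi_y$ gives $\epsilon\le c\rho(\mathcal T)$, and (3) completes the proof. □

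### A.5 PROOFS FOR THEOREM 3 AND COROLLARY 1

**Lemma 2.** *For any law of $(X,Y)$ and any contraction with deleted mass $\epsilon>0$, with $T'=h_{\mathcal T'}(X)$,*

$$H(Y\mid T')-H(Y\mid T)\le\epsilon\log(e|\mathcal Y|/\epsilon).$$

*If $p(y\mid T')\ge\eta$ for all $y$, the difference is also at most $\epsilon\log(e/\eta)$.*

*Proof.* Let $W$ be the indicator that $X$ lies in a discarded leaf. On $\{W=0\}$, the two trees induce the same partition. Hence

$$H(Y\mid T')\le H(W)+H(Y\mid T',W)\le\epsilon\log(e/\epsilon)+\epsilon\log|\mathcal Y|+H(Y\mid T).$$

For the second bound, write $H(Y\mid T')=E[-\log p(Y\mid T')]$. The event $\{W=1\}$ contributes at most $\epsilon\log(1/\eta)$. A surviving leaf $L$ is enlarged to some $L'\supseteq L$, and $p(y\mid L')\ge p(y\mid L)P(L)/P(L')$. The event $\{W=0\}$ therefore contributes at most

$$H(Y\mid T)+\sum_{L\text{ surviving}}P(L)\log\frac{P(L')}{P(L)}\le H(Y\mid T)+\epsilon\log e,$$

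because $\sum\{P(L')-P(L)\}=\epsilon$. □

**Theorem 3.** All leaves have positive probability, so $\epsilon>0$. The tree $\mathcal T'$ splits only on $S$ and has zero penalty. By Theorem 2,

$$\mathcal L(\mathcal T)-\mathcal L(\mathcal T')\ge\lambda\epsilon/c-\{H(Y\mid T')-H(Y\mid T)\}.$$

The first bound of Lemma 2 gives (i). For (ii), $T'$ is a function of $X_S$, so $p(y\mid T')\ge\eta$ and the second bound applies. □

**Corollary 1.** Minimizers exist. There are finitely many tree shapes and choices of split features, the objective is continuous in thresholds ranging over $[-\infty,\infty]$, and splits with an empty child can be dropped.

By Theorem 3(ii), $\mathcal T_M$ splits only on $S$, and it minimizes $H(Y\mid T)$ among such trees with at most $M$ leaves. Its log-loss equals $H(Y\mid T)$ under every $Q\in\mathcal Q$.

Along refining trees that generate the Borel sets of $X_S$, martingale convergence gives $H(Y\mid T)\to H(Y\mid X_S)$. The same limit therefore holds for $\mathcal T_M$. Finally, $\mathcal Q$ contains a law with $X_A$ independent of $(X_S,Y)$, under which no predictor has loss below $H(Y\mid X_S)$. □

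### A.6 PROOF FOR THEOREM 4

**Concentration.** On $2n$ points, the two sides of all splits have at most $2p(2n+1)\le6np$ traces, including the full set. The events $\{X\in L,Y=y,Z=z\}$, with $L$ of depth at most $D$, thus have at most $\Pi=2|\mathcal Y|(6np)^D$ traces.

Apply (F5) at level $\zeta/(B+1)$ to the sample, and conditionally to each resample. For a tree, let $\mathbf p$ and $\hat{\mathbf p}$ be the true and empirical tables of $(T,Y,Z)$. With probability at least $1-\zeta$, for all these samples and all trees with at most $M$ leaves and depth at most $D$,

$$\big\|\sqrt{\hat{\mathbf p}}-\sqrt{\mathbf p}\big\|^2\le\xi:=\frac{32|\mathcal Y|M}{n}\ln\frac{8(B+1)\Pi}{\zeta}.\tag{10}$$

Merging cells cannot increase the left-hand side. Choose $C_0$ so that the condition on $m$ implies $m/n\ge224c\,\xi$.

Fix an admissible $\mathcal T$ with a split on $A$, and let $\mathcal T'$ be its contraction from Theorem 2. The tree $\mathcal T'$ is admissible, and the empirical deleted mass satisfies $\hat\epsilon\ge m/n$. Write $\hat J=\hat I(Z;T,Y)$ for the sum of the empirical penalties.

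**Penalty of $\mathcal T$.** Let $\mathbf q$ be the product of the $(T,Y)$- and $Z$-marginals of $\mathbf p$, and define $\hat{\mathbf q}$ likewise. By (10), $\|\sqrt{\hat{\mathbf q}}-\sqrt{\mathbf q}\|\le2\sqrt\xi$. Also,

$$\|\sqrt{\hat{\mathbf p}}-\sqrt{\hat{\mathbf q}}\|^2\le\mathrm{KL}(\hat{\mathbf p}\,\|\,\hat{\mathbf q})=\hat J(\mathcal T).$$

The table $\mathbf q$ does not depend on $z$, so the expression for $\rho$ in (3) gives

$$\rho(\mathcal T)\le2\|\sqrt{\mathbf p}-\sqrt{\mathbf q}\|^2\le2\big(\hat J(\mathcal T)^{1/2}+3\xi^{1/2}\big)^2\le4\hat J(\mathcal T)+36\xi .$$

By (10), Theorem 2 and $c\ge6$,

$$\hat\epsilon\le2\epsilon+2\xi\le8c\,\hat J(\mathcal T)+73c\,\xi.\tag{11}$$

**Penalty of $\mathcal T'$.** For each leaf of $\mathcal T'$ and each class, the true cell probabilities satisfy $p_1=p_2$. Using $\hat H(Z)\le1$, the lower bound in (F4), and (10),

$$\hat J(\mathcal T')\le\sum_{L,y}\frac{(\hat p_1-\hat p_2)^2}{\hat p_1+\hat p_2}\le2\sum_{L,y}\big(\sqrt{\hat p_1}-\sqrt{\hat p_2}\big)^2\le4\xi,\tag{12}$$

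where $0/0=0$.

**Comparison.** Inequalities (11) and (12) give

$$\hat J(\mathcal T)-\hat J(\mathcal T')\ge\frac{\hat\epsilon}{8c}-14\xi\ge\frac{\hat\epsilon}{16c}.$$

Applying Lemma 2 to the empirical law, we conclude that

$$\hat{\mathcal L}(\mathcal T)-\hat{\mathcal L}(\mathcal T')\ge\hat\epsilon\Big\{\frac{\lambda}{16c}-\log\frac{e|\mathcal Y|n}{m}\Big\}>0 .$$

This proves the first claim and the statement about minimizers.

For a greedily grown tree, consider the tree immediately after its first split on $A$. Both of its contractions induce the preceding partition. That split therefore increased $\hat{\mathcal L}$ and could not have been accepted. □

### A.7 THE LINEAR GAUSSIAN MODEL

Given $(Y,Z)=(y,z)$, the vector $(X_S,X_A-a_{y,z})$ has a density proportional to a fixed Gaussian density times the positive log-concave function $p(y\mid x_S)$. Center each coordinate and scale it by its standard deviation $\sigma_j$ under that Gaussian. This gives Assumption 1. The displacements are zero on $S$ and equal $|(a_{y,1}-a_{y,2})_j|/\sigma_j>0$ on $A$.

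It remains to show that $\omega>0$. Fix $j\in A$, classes $y,y'$ and a box $C$ in the features $S$. For $r\in[0,1]$, reweight the law of $X_S$ by

$$\mathbf 1_C(x_S)\,p(y\mid x_S)^{1-r}p(y'\mid x_S)^r.$$

By (F2), each linear function has variance bounded uniformly in $C$ and $r$. The derivative in $r$ of the mean of $(\Gamma X_S)_j$ is its covariance with the affine log-odds, so it is uniformly bounded too.

By Chebyshev's inequality, there is an interval, of positive length independent of $C$, that contains $(\Gamma X_S+a_{Y,Z})_j$ with probability at least $1/2$ under both classes and both domains, given $C$. After adding $N_j$, the densities of $X_j$ under $\nu_{C,y}$ and $\nu_{C,y'}$ both exceed a positive constant, independent of $C$, on this interval. Their total variation distance is therefore bounded away from one. □

### A.8 PROOF FOR PROPOSITION 1

The one-leaf tree has objective 1. We use the Gaussian channel bound, which states that mutual information is at most $\frac12\log(1+\text{signal-to-noise ratio})$.

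**Model (a).** The pairs $(X_1+X_2,Y)$ and $(X_1-X_2,Z)$ are independent. Hence $I(Y;Z\mid X)=0$, and

$$I(Z;X)\le\tfrac12\log(1+\kappa^2/2)\le0.37\kappa^2,\qquad H(Y\mid X)\le H_b(\Phi(-\sqrt2))<0.4 .$$

Along refining trees that generate the Borel sets, martingale convergence shows that (1) tends to $H(Y\mid X)+\lambda_2I(Z;X)$. This is less than 1 when $\lambda_2\le\kappa^{-2}$.

The representation $\operatorname{sign}(x_1+x_2)$ has zero penalties and objective $H_b(\Phi(-\sqrt2))<0.4$. Under the test law $X=-Y(1,1)+N$, its error is $\Phi(\sqrt2)>0.9$.

**Model (b).** Split at zero. By symmetry $I(Z;T)=0$, so

$$I(Y;Z\mid T)=I(Z;T\mid Y)\le\tfrac12\log(1+\kappa^2/4)\le0.19\kappa^2 .$$

The error of this split is at most $\frac12\{\Phi(-\frac12)+\Phi(-1)\}<0.234$, so $H(Y\mid T)<0.79$. The objective is thus less than 1 when $\lambda_1\le\kappa^{-2}$. □
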